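# A collision-free triple-product induction for worst-case trace reconstruction at small retention probability

Claude

*Autonomous unpublished manuscript*

## Abstract

We lower the coefficient of $1/p$ in the worst-case sample bound for trace reconstruction, with the length $n$ and retention probability $p$ known. For each fixed $0<\varepsilon\le 1/2$, the logarithm of the number of traces needed is
$$O_\varepsilon\big(p^{-1}(\log n)^{\log_2 3+\varepsilon}+(\log n)^{C\log(1/\varepsilon)}\big),$$
where $C$ is absolute. The earlier coefficient of $1/p$ was $(\log n)^{3+o(1)}$, whereas $\log_2 3<1.585$. The new bound is the smaller one once $p$ is below a sufficiently large inverse power of $\log n$. It gives no improvement for fixed $p$. The result covers binary strings and exactly observed general symbols, and it bounds samples only.

## Bound and comparison

A trace of a string $x$ of length $n$ is formed by keeping each symbol independently with probability $p$ and concatenating the survivors. The reconstructor knows $n$ and $p$ and receives independent traces. For every $x$ it must output $x$ with probability at least $2/3$. Logarithms are natural unless a base is shown, and $\gamma=\log_2 3$.

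**Theorem 1.** *There is an absolute constant $C$ such that, for $n\ge2$, $0<p\le1$ and $0<\varepsilon\le1/2$, every binary string of length $n$ can be reconstructed from*
$$\exp\Big(O_\varepsilon\big(p^{-1}(\log n)^{\gamma+\varepsilon}+(\log n)^{C\log(1/\varepsilon)}\big)\Big)$$
*traces. It can also be reconstructed from*
$$\exp\Big(O\big(p^{-1}(\log n)^{\gamma}+(\log n)^{C\log\log\log(n+16)}\big)\Big)$$
*traces, with an absolute implied constant. In particular, if $p\le(\log n)^{-C\log(1/\varepsilon)}$, then $\exp(O_\varepsilon(p^{-1}(\log n)^{\gamma+\varepsilon}))$ traces suffice. The same bounds hold for general symbols observed exactly.*

Burudgunte, Valiant and Wang [1] (BVW) proved the first quasipolynomial bound, with logarithm $p^{-7/3}(\log n)^{O(1)}$. The latest-anchor induction of [2] reduced this to $O(p^{-1}(\log n)^3(1+\log\log 2n)^6)$. For $p=(\log n)^{-a}$, with $a$ large in terms of $\varepsilon$, Theorem 1 lowers the log-power from $a+3+o(1)$ to $a+\gamma+\varepsilon$.

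At very small $p$ two older bounds compete. Mean-based reconstruction uses $\exp(O((n/p)^{1/3}))$ traces for $p\gg n^{-1/2}$ [3]. The $O(\sqrt n)$ deck bound of [5] gives $\exp(O(\sqrt n\log(n/p)))$. For fixed $\varepsilon$ and large $n$, Theorem 1 improves on all four bounds throughout
$$n^{-1/2}(\log n)^4\le p\le(\log n)^{-C\log(1/\varepsilon)}.$$

The constant $C$ is large and has not been optimized. We therefore do not improve [2] for fixed $p$ or at low deletion probability. We prove no matching lower bound and no running-time bound; see [6] and [7] for those questions.

Several ingredients come from earlier work.

- From BVW we take repeated squaring of the scale around the first mismatch, Fourier lower bounds for one-sided differences, and a three-factor phase test in the spirit of [8].
- From [2] we take latest-anchor arrays, the induction on one complex evaluation, the chaining of tests whose frequencies nearly sum to zero, and the extension to general symbols.
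- The passage from source sums to trace statistics is the disk identity of [3, 4], in the multi-gap form used in [2].

The new ingredient controls how copies of a statistic overlap when they are multiplied. BVW split the trace at each step, which costs a factor in the retention probability. In [2] all interleavings are allowed, and a final interpolation multiplies the whole logarithmic loss by $1/p$. We show that interleavings in which sub-blocks collide can be eliminated, by a quantitative analogue of Newton's identities. Each gap is then covered by boundedly many kernels of each level. As a result, $1/p$ multiplies only the number of queried symbols, and the analytic loss enters additively.

## Ordered probes with level links

We treat binary strings first. Waiting for a full-length trace takes $O(p^{-n})$ samples. This settles bounded $n$. It also settles $p<1/n$, where $n\log(1/p)\le p^{-1}(1+\log n)$. So assume that $n$ is large and $p\ge1/n$. Fix distinct strings $x,y$, indexed from $0$ and extended by zeros to $\mathbb Z$, with first mismatch at $d$.

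**Parameters.** For the first bound of the theorem take $\delta_j=\varepsilon/10$. For the second take $\delta_j=1/(20(j+1)^2)$. In both cases $\delta_j\le1/20$ is nonincreasing and $\delta_j\ge\delta_0/(j+1)^2$. Put $w_{-1}=0$ and
$$W_{j+1}=W_j^{2-6\delta_j},\qquad w_j=W_j^{1-\delta_j},\qquad B_0=A\log W_0,\qquad B_{j+1}=AB_j/\delta_j^2 .$$
Until the stopping stage, all implied constants and all constants $C,C_0,C_1,\dots$ are absolute and independent of $A$. The absolute constant $A$ is chosen large after them. Finally $W_0$ is chosen large in terms of $A$ and $\delta_0$.

We have $\log W_j\ge1.7^j\log W_0$ and $\log B_{j+1}\le\log\log W_0+O_{A,\delta_0}((j+2)^2)$. Hence, for every $j\ge0$,
$$\max(3^{j+1},\log W_{j+1})\le B_j\le B_{j+1}\le W_j^{\delta_j/100}.\tag{1}$$
In particular $W_j^{\delta_j/100}$ exceeds $\log W_j$, $\delta_j^{-2}$ and any prescribed constant. It follows that $u^{\delta_j/10}\ge W_j^{\delta_j/20}+2\log u$ for $u\ge W_j^{3/4}$, and so
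$$\sum_{u\ge W_j^{3/4}}\exp(-u^{\delta_j/10})\le\vartheta_j:=\exp(-B_{j+1}^5).\tag{2}$$

**Probes.** A probe of stage $-1$ is a single slot. A probe of stage $j\ge0$ consists of one, two or three copies of a stage-$(j-1)$ probe, called its *children*. It comes with a total order on all their slots that extends the order within each child. Its latest slot is its *anchor*.

Each child not containing the anchor has its own anchor joined to that of the probe by a *link of level $j$*. Every link carries a kernel $\kappa:\{1,2,\dots\}\to\mathbb R$ with $\sum_u|\kappa(u)|\le1$. Thus a stage-$j$ probe has at most $3^{j+1}$ slots and at most $2\cdot3^{j-h}$ links of level $h$. The links form a tree.

A *placement* assigns strictly increasing integer positions to the slots. Its weight is the product of the kernels, each evaluated at the length of its link. Define
$$f_x(t)=\sum_{\text{placements with anchor at }d+t}\text{weight}\cdot\prod_{\text{slots}}x_{\text{position}},$$
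and define $f_y$ likewise. These arrays are bounded by $1$ and agree for $t<0$. For any two such arrays $f,g$, their *difference transform* is
$$H(s)=\sum_{t\ge0}(f(t)-g(t))e^{-st}.$$

For $0<r\le1$ let $\mathbb D_r$ be the closed disk with center $1-r$ and radius $r$. Put $\tau_0=W_0^2$, and $\tau_h=1$ for $h\ge1$. A level-$h$ link is *admissible*, with integer *center* $c\in[1,W_h]$, if two conditions hold.

First, some probability vector $\psi$ supported in $c+[0,w_{h-1}]$ satisfies
$$|2\kappa(u)-\psi(u)|\le\exp\big(-(W_h+u)^{\delta_h/10}\big)\qquad(u\ge1).\tag{3}$$
By (2) these errors sum to at most $\vartheta_h$, so (3) implies $\sum|\kappa|\le1$.

Second, for each $0<r\le1/2$ there is a complex measure $\mu$ on $\mathbb D_r$ with
$$\kappa(u)=\int z^u\,d\mu(z)\quad(u\ge1),\qquad \log\|\mu\|\le C(\log W_h+\tau_h/r).\tag{4}$$

Admissible kernels are supplied by the following claim, proved in a later section.

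**Kernel claim.** *Let $L=W_h$, $Z=L^{\delta_h/2}$ and $1/L\le\Omega\le\pi$, and suppose $4ZL\Omega^2\le\tau_h$. Let $\psi$ be a probability vector on $[1,2L]$ with*
$$\Big|\sum_u\psi(u)e^{(1/L+i\omega)u}\Big|\le e^{-Z}\qquad(\Omega<|\omega|\le\pi).\tag{5}$$
*Then some real $\kappa$ satisfies (3) and (4).*

At each stage $j\ge0$ we will construct a probe with three properties.

- **Links.** Every link is admissible.
- **Separation.** If two sub-probes of the same stage have different parents, then one lies entirely before the other in the slot order.
- **Pivot.** The difference transform of $f_x,f_y$ satisfies $|H(s)|\ge e^{-4B_j}$ at some $s$ with $\operatorname{Re}s=B_j/W_j$ and $|\operatorname{Im}s|\le C_0B_j/W_j$.

## Phase test and window transfer

In this section $L$ is large, and $f,g$ are real arrays bounded by $1$ that agree for $t<0$. For finitely supported arrays write $F(\omega)=\sum_tf(t)e^{i\omega t}$, and define $G$ from $g$ in the same way.

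**Phase test.** *Suppose $f,g$ are supported in $[-L/2,L/2]$. Let $B\ge\log L$ and $0<a\le1$, and suppose $|H(a+i\theta)|\ge e^{-5B}$ for some $|\theta|\le C_0a$. Then there are $k\in\{2,3\}$ and real $\omega_0,\dots,\omega_{k-1}$ with*
$$|\omega_\alpha|\le a,\qquad\Big|\sum_\alpha\omega_\alpha\Big|\le L^{-2},\qquad\Big|\prod_\alpha F(\omega_\alpha)-\prod_\alpha G(\omega_\alpha)\Big|\ge e^{-C_1B}.\tag{6}$$

The function $\log(4L/|H|)$ is nonnegative and superharmonic in the right half-plane. The Poisson inequality at $a+i\theta$ gives
$$\int_{-a}^a\log\frac{4L}{|F-G|}\,d\omega=O(aB).$$
So for some $D=O(B)$, the symmetric set $\mathcal X=\{\omega\in[-a,a]:|F-G|\ge e^{-D}\}$ omits measure at most $a/100$.

Suppose no tuple satisfies (6), with $C_1$ large. The pairs $(\omega,-\omega)$ show that $\big||F|-|G|\big|\le2e^{D-C_1B}$ on $\mathcal X$. Both moduli are then at least $e^{-D}/4$ there. Let $U=\arg(F/G)$, an odd function from $\mathcal X$ to $\mathbb R/2\pi\mathbb Z$. Every triple from $\mathcal X$ whose sum has modulus at most $L^{-2}$ satisfies $\sum U(\omega_\alpha)=O(e^{3D-C_1B})$ modulo $2\pi$.

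Fix $\xi\in\mathcal X\cap[0,a/4]$, and put $N=\lceil L^2\rceil$ and $\xi_l=l\xi/N$. Choose $v_0,\dots,v_N\in[0,a/4]$ successively so that $v_l$, $v_l+\xi_l$ and (for $l\ge1$) $v_{l-1}-v_l$ lie in $\mathcal X$. These conditions exclude measure at most $3a/100$, so the choice is possible.

Compare the triples
$$(v_l,\,-v_{l-1},\,v_{l-1}-v_l),\qquad(v_l+\xi_l,\,-v_{l-1}-\xi_{l-1},\,v_{l-1}-v_l).$$
They show that $U(v_l+\xi_l)-U(v_l)$, which is zero at $l=0$, changes by $O(e^{3D-C_1B})$ at each step. The triple $(v_N+\xi,-v_N,-\xi)$ then gives $U(\xi)=O(L^2e^{3D-C_1B})$. Therefore $|F(\xi)-G(\xi)|=O(L^3e^{3D-C_1B})<e^{-D}$, contradicting $\xi\in\mathcal X$.

**Moments and windows.** A *lag tuple* $\ell$ consists of integers $0=\ell_0\le\dots\le\ell_{k-1}\le L$ with $1\le k\le3$. For finitely supported arrays define
$$M(\ell,m)=\sum_tt^m\Big[\prod_\alpha f(t-\ell_\alpha)-\prod_\alpha g(t-\ell_\alpha)\Big].$$

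Given $\log L\le T\le L$, put $N=\lceil10T\rceil$. Convolve the indicator of $[-3L/8,3L/8]$ with $N+1$ uniform densities on centered intervals of length $L/(4N+4)$. The resulting window $\chi$ takes values in $[0,1]$, equals $1$ on $[-L/4,L/4]$, and vanishes outside $[-L/2,L/2]$. It satisfies $|\chi^{(r)}|\le(CN/L)^r$ for $r\le N$.

**Window transfer.** *Suppose $\chi f,\chi g$ have $|M(\ell,m)|\ge e^{-T}$ for some $m\le T/\log L$. Then the difference transform $H$ of the unwindowed products $\prod_\alpha f(t-\ell_\alpha)$ and $\prod_\alpha g(t-\ell_\alpha)$ satisfies*
$$|H(T/L+i\theta)|\ge e^{-3T}\quad\text{for some }|\theta|\le C_0T/L.\tag{7}$$

Let $\phi(t)=e^{Tt/L}(t/L)^m\prod_\alpha\chi(t-\ell_\alpha)$, and write $\phi(t)=\int\hat\phi(\theta)e^{-i\theta t}d\theta$. By the Leibniz rule and integration by parts,
$$|\hat\phi(\theta)|\le Le^{T/2}\min\big(1,(C'N/(L|\theta|))^N\big)$$
with $C'$ absolute. Also
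$$L^{-m}M(\ell,m)=\int\hat\phi(\theta)H(T/L+i\theta)\,d\theta.$$
The left side has modulus at least $e^{-2T}$, and $|H|\le4L$ on this line. The range $|\theta|>eC'N/L$ contributes $O(Le^{T/2-N})\le e^{-2T}/2$. On the remaining range $\int|\hat\phi|=O(Te^{T/2})$. This proves (7) with $C_0=11eC'$.

## Three-letter base

Take $L=W_0$, $B=\log L$ and $T=B_0$. The arrays $\chi(t)x_{d+t}$ and $\chi(t)y_{d+t}$ have $|H(1)|\ge1-1/(e-1)$. So the phase test applies with $a=1$.

Expand the products in (6) and group the terms by their differences of indices. There are $O(L^2)$ groups. Within a group the phase is a constant times $e^{i\eta t}$, where $t$ is the latest index and $\eta=\sum\omega_\alpha$. Since $|\eta t|\le1/L$, replacing $e^{i\eta t}$ by its Taylor polynomial of degree $\lceil C_1\rceil+4$ changes the total by $O(L^{-C_1-2})$. Hence some moment of at most that degree has modulus at least $L^{-C_1-3}$. For $A$ large, window transfer applies to it.

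We obtain (7) for the product $\prod_\alpha x_{d+t-\ell_\alpha}$ and its counterpart for $y$. Repeated lags can be deleted because the letters are bits. Take one slot for each remaining lag, ordered by position.

Apply the kernel claim, with $\Omega=\pi$, to the point mass at each nonzero lag. By (2) and (3), the arrays of the resulting probe, multiplied by $1$, $2$ or $4$, are within $O(\vartheta_0)$ of these products. The transform changes by $O(L\vartheta_0)$, so a pivot of size $e^{-4B_0}$ remains. Separation is vacuous at this stage.

## Collision-free interleaving step

Assume the three properties at stage $j$. Abbreviate
$$W=W_j,\quad L=W_{j+1},\quad B=B_j,\quad T=B_{j+1},\quad\delta=\delta_j,\quad w=w_j,\quad a=B/W.$$

**The children occupy short intervals.** Give the child containing the anchor the center $c_0=0$. Give each other child the center $c_\beta$ of its link. Call a placement *regular* if every slot of child $\beta$ lies within $w$ of the anchor position minus $c_\beta$.

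A placement is regular if every level-$j$ link has length in its interval $c_\beta+[0,w_{j-1}]$ and every lower link has length at most $W^{3/4}$. Indeed, the path from a slot to the anchor uses at most one link per level, and $w_{j-1}+jW^{3/4}\le w$.

For a lower link, the vector $\psi$ in (3) is supported in $[0,2W^{0.6}]$. So (2) and (3) show that, for a fixed anchor position, the irregular placements have total absolute weight $O(3^j\vartheta_j)$.

Define
$$\mathcal C=\{c_\beta-c_{\beta'}\},\qquad\mathcal H=\mathcal C+[-4w,4w].$$
The set $\mathcal C\subset[-W,W]$ is symmetric, contains $0$, and has at most seven elements. Call an integer tuple *clear* if no two of its entries differ by an element of $\mathcal H$. A tuple with one entry is clear.

**A clear moment.** Let $\psi$ be the $\lceil W^\delta\rceil$-fold convolution of the uniform distribution on $\{0,\dots,b-1\}$, where $b=\lfloor W^{1-2\delta}/2\rfloor$. It is supported in $[0,w]$. Set $f=\psi*f_x$ and $g=\psi*f_y$. These arrays still agree for $t<0$.

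Convolution multiplies the pivot by $1+O(|s|w)=1+O(BW^{-\delta})$. Multiplying both arrays by $\chi$ then changes it by at most $4We^{-BL/(4W)}$. Thus $\chi f,\chi g$ satisfy the hypothesis of the phase test, and some tuple satisfies (6). In the next section we deduce that these windowed arrays have
$$|M(\ell,m)|\ge e^{-T}\quad\text{for a clear lag tuple }\ell\text{ and some }m\le T/\log L.\tag{8}$$

**The next probe.** By (8), the pivot (7) holds for $\prod_\alpha f(t-\ell_\alpha)$ and its counterpart. Expand the first factor as $\sum_v\psi(v)f_x(t-v)$ and shift $t$ by $v$. Since $|e^{-sv}|\le1$, for some $v\in[0,w]$ the same lower bound holds for
$$f_x(t)\prod_{\alpha\ge1}(\psi*f_x)(t-c'_\alpha),\qquad c'_\alpha=\ell_\alpha-v\in[3w,L],\tag{9}$$
and its counterpart for $y$.

The expression (9) is a sum over placements of $k\le3$ copies of the current probe. Copy $\alpha$ has its anchor in $d+t+v-\ell_\alpha-[0,w]$. Suppose all these placements are regular. Take a slot in child $\beta$ of copy $\alpha$ and a slot in child $\beta'$ of another copy $\alpha'$. Their difference is within $3w$ of
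$$(\ell_{\alpha'}-\ell_\alpha)+(c_{\beta'}-c_\beta).$$
This number has modulus greater than $4w$ because $\ell$ is clear. So children of different copies never interleave, and all regular placements induce the same strict order on the slots. Regular placements exist, since the irregular ones are too light to account for the pivot.

Form the stage-$(j+1)$ probe from these $k$ copies, with this order. Separation holds within each copy by induction. It holds between copies because their children do not interleave.

For the new links, apply the kernel claim to $\psi(\cdot-c'_\alpha)$ with $\Omega=50/b$. Each uniform factor contributes at most $6/(b|\omega|)\le e^{-2}$ to the left side of (5). The shift contributes at most $e$. Since $Z\le W^\delta$, condition (5) holds. Moreover $ZL\Omega^2=O(W^{-\delta})$, so $\tau_{j+1}=1$ is enough.

The new array, multiplied by $2^{k-1}$, differs from (9) in two ways. Placements in the wrong order have been dropped, and each of these has an irregular copy. The new kernels also carry the errors (3). The arrays therefore differ by $O(3^j\vartheta_j)$. By (1), the transforms differ by $O(L3^j\vartheta_j)\le e^{-3T}/2$. The new pivot is at least $e^{-3T}/8\ge e^{-4T}$.

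This completes the induction, given (8) and the kernel claim.

## Collision removal proving (8)

In this section $f,g$ denote the windowed arrays. Tuples $\mathbf t$ range over the integer points of $[-L/2,L/2]^k$, with $k\le3$. For a function $Q$ on tuples put
$$\Delta[Q]=\sum_{\mathbf t}Q(\mathbf t)\Big[\prod_\alpha f(t_\alpha)-\prod_\alpha g(t_\alpha)\Big].$$
Let $\Psi(\mathbf t)=\exp(i\sum\omega_\alpha t_\alpha)$ for the tuple in (6), and let $\eta=\sum\omega_\alpha$. Suppose (8) fails. We will show that $|\Delta[\Psi]|<e^{-C_1B}$, contradicting (6).

Call a quantity *negligible* if it is $O(e^{-(C_1+4)B})$. Since $L\le e^B$, it suffices to write $\Delta[\Psi]$ as a sum of $O(L^3)$ negligible quantities.

**Sums controlled by clear moments.** For $\Lambda\ge\log L$, say that a polynomial has *size* $\Lambda$ if its degree is at most $\Lambda/\log L$ and its coefficients have absolute sum at most $e^\Lambda$. Sizes add under multiplication. Substituting affine forms with coefficients $O(L)$ increases size by at most a constant factor. At arguments $O(L)$ the polynomial is bounded by $e^{O(\Lambda)}$.

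If $Q$ has size $O(B/\delta^2)$, then $\Delta[Q\mathbf 1_S]$ is negligible for each of the following sets $S$:

- (a) the clear tuples with any prescribed set of difference vectors;
- (b) all tuples;
- (c) for $k=3$, all tuples in which a specified pair has a specified difference $v\notin\mathcal H$.

For (a), fix the differences and expand $Q$ in the latest index. This gives a combination of clear moments. For (b), the sum attached to each monomial factors into one-index moments of $f$, and likewise for $g$. For (c), it factors into a one-index moment and a clear two-index moment.

Each such factor is at most $e^{O(B/\delta^2)}$, and its values for $f$ and $g$ differ by less than $e^{-T}$. So in every case the sum is at most $e^{-T+O(B/\delta^2)}$. Because $T=AB/\delta^2$ with $A$ large, this is negligible, and all degrees used are below $T/\log L$.

**Low-degree approximation near the collisions.** Put $\rho=W^{1-\delta/100}$, so that $8w<\rho$. Put $\mathcal C_2=\mathcal C+\mathcal C$ and $\mathcal C_3=\mathcal C_2+\mathcal C$. For $|\omega|\le a$, let $P_\omega$ be the Hermite interpolant of $e^{i\omega u}$ with multiplicity
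$$\nu=\lceil C_2B/(\delta\log W)\rceil$$
at every point of $\mathcal C_3$.

A divided difference of order $r$ of this exponential has modulus at most $a^r/r!$. Since $a\le1$ and $\log W\le\log L\le2\log W$, the Newton form shows that $P_\omega$ has size $O(B/\delta)$.

Let $r=\nu|\mathcal C_3|$. If $u$ is within $2\rho$ of $\mathcal C_3$, the remainder formula gives
$$|e^{i\omega u}-P_\omega(u)|\le\frac{(8aW)^r}{r!}\Big(\frac\rho{4W}\Big)^\nu\le e^{8B}W^{-\delta\nu/100}.\tag{10}$$
This is negligible for $C_2$ large.

Let $R$ be the degree-$\nu$ Taylor polynomial of $e^{i\eta t}$. Its error on our range is at most $L^{-\nu}$, which is also negligible. Define
$$P(\mathbf t)=R(t_0)\prod_{\alpha\ge1}P_{\omega_\alpha}(t_\alpha-t_0).$$
This polynomial has size $O(B/\delta)$, so $\Delta[P]$ is negligible by (b).

On clear tuples with fixed differences, $\Psi$ is a unimodular constant times $e^{i\eta t_0}$. Replacing that exponential by $R$ and using (a) disposes of the clear part of $\Delta[\Psi-P]$. If $k=2$, then (10) makes $\Psi-P$ negligible at every remaining tuple, and we are done.

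For $k=3$, let $(\alpha,\alpha',\alpha'')$ run over the cyclic orderings of $(0,1,2)$, and set
$$S_\alpha=\{\mathbf t:\ t_{\alpha'}-t_\alpha\in\mathcal H,\ \operatorname{dist}(t_{\alpha''}-t_\alpha,\mathcal C_2)>\rho\}.$$
Since $8w<\rho$, a tuple in $S_\alpha$ has exactly one pair with difference in $\mathcal H$. Hence these three sets are disjoint. A tuple that is not clear and lies in none of them has all its differences within $2\rho$ of $\mathcal C_3$. At such a tuple $\Psi-P$ is negligible by (10). It remains to treat each $S_\alpha$.

**Isolating one collision.** Fix $v=t_{\alpha''}-t_\alpha$ with $\operatorname{dist}(v,\mathcal C_2)>\rho$, and write $u=t_{\alpha'}-t_\alpha$. For $u\in\mathcal H$, the function $\Psi-P$ differs negligibly from
$$Q_v=e^{i\omega_{\alpha''}v}R(t_\alpha)P_{\omega_{\alpha'}}(u)-P.$$
This polynomial has size $O(B/\delta)$.

On the slice with this $v$, a tuple fails to be clear exactly when $u\in\mathcal H$ or $u\in v+\mathcal H$. We separate these two sets by a polynomial. Let
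$$V(u)=\prod_{c\in\mathcal C}(u-c),\qquad\sigma_0(u)=\prod_{c\in\mathcal C}\Big(1-\frac{V(u)}{V(v+c)}\Big).$$
Every linear factor of $V(v+c)$ has modulus greater than $\rho$.

For $u\in\mathcal H$, each ratio $V(u)/V(v+c)$ is $O((w/W)(W/\rho)^7)$. For $u$ within $4w$ of $v+c$, the factor of $\sigma_0$ indexed by $c$ is $O(w/\rho)$. Each of the at most six other factors is then $O((W/\rho)^7)$, because $u$ is within $3W$ of every point of $v+\mathcal C$. Since $(w/\rho)(W/\rho)^{42}=W^{-0.57\delta}$, we get
$$\sigma_0=1+O(W^{-\delta/2})\ \text{ on }\mathcal H,\qquad\sigma_0=O(W^{-\delta/2})\ \text{ on }v+\mathcal H.$$

Now amplify with the standard majority polynomial
$$\Pi_N(z)=\sum_{l>N}\binom{2N+1}lz^l(1-z)^{2N+1-l}.$$
It satisfies $1-\Pi_N(z)=\Pi_N(1-z)$, and $|\Pi_N(z)|\le(8|z|)^{N+1}$ for $|z|\le1$. Take $N=\lceil C_3B/(\delta^2\log W)\rceil$ and $\sigma=\Pi_N\circ\sigma_0$. Then $\sigma$ has size $O(B/\delta^2)$. It is within $e^{-C_3B/(3\delta)}$ of $1$ on $\mathcal H$ and of $0$ on $v+\mathcal H$.

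We have $|Q_v|\le e^{O(B/\delta)}$ with a constant independent of $C_3$. So for $C_3$ large, $Q_v(1-\sigma)$ is negligible when $u\in\mathcal H$, and $Q_v\sigma$ is negligible when $u\in v+\mathcal H$.

The contribution of the whole slice to $\Delta[Q_v\sigma]$ is negligible by (c). The contribution of its clear part is negligible by (a). Subtracting shows that the contribution of $u\in\mathcal H$ to $\Delta[\Psi-P]$ on this slice is a sum of $O(L^2)$ negligible quantities. Summing over $v$ and $\alpha$ gives the required contradiction and proves (8).

## Disk representation proving (3) and (4)

We now prove the kernel claim. Write $\tau=\tau_h$ and $\zeta(z)=(1+z)/(1-z)$. For $b>0$, the curve $\Gamma_b=\{\operatorname{Re}\zeta=b\}$, completed by the point $1$, bounds the disk $\mathbb D_{1/(1+b)}$.

We use a classical infinite convolution, with transform
$$\Phi(\xi)=e^{-\tau\xi}\prod_{l\ge1}\frac{1-e^{-\tau\xi/(2l^2)}}{\tau\xi/(2l^2)}.$$
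This is the Laplace transform of a probability measure on $[\tau,2\tau]$. For $\operatorname{Re}\xi\ge0$, the $l$-th factor has modulus at most $\min(1,4l^2/|\xi|)$. Hence
$$|\Phi(\xi)|\le C\exp\big(-\tau\operatorname{Re}\xi-\sqrt{|\xi|}/C\big)\qquad(\operatorname{Re}\xi\ge0).\tag{11}$$

For $z=e^{-1/L-i\omega}$ with $|\omega|\le\Omega$, define
$$\kappa_z(u)=\frac1{2\pi i}\oint_{\Gamma_b}(z')^u\,\frac{1-\Phi(\xi)}{z'-z}\,dz',\qquad\xi=\zeta(z)-\zeta(z')=\frac{2(z-z')}{(1-z)(1-z')}.$$
Since $|1-z|\ge1/(2L)$, we always have
$$|z'-z|\ge1/(4L)\quad\text{or}\quad|\xi|\le16L^2|z'-z|.\tag{12}$$

Where $\operatorname{Re}\zeta(z')\le b$, we have $|1-\Phi(\xi)|\le2e^{2\tau b}\min(1,\tau|\xi|)$. So on that part of the open unit disk the integrand is $O(\tau L^2e^{2\tau b})$. It is holomorphic in the disk and bounded between any two of the circles, so the integral does not depend on $b$. Taking $b=(1-r)/r$ represents $\kappa_z$ by a measure on $\mathbb D_r$ of total variation $O(\tau L^2e^{2\tau/r})$.

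To compare $\kappa_z(u)$ with $z^u$, take $b=\frac12\operatorname{Re}\zeta(z)$ instead. Then
$$b=\frac{1-|z|^2}{2|1-z|^2}\ge\frac1{4L\Omega^2},$$
so $\tau b\ge Z$ and $b\ge1/(40L)$. The point $z$ lies inside $\Gamma_b$, and the term $1$ in the numerator contributes $z^u$.

On this contour $\operatorname{Re}\xi=b$, and (12) gives $1/|z'-z|=O(L^3)$. Using $|\zeta(z)|\le4L$, we also have
$$1-|z'|^2=\frac{4b}{|\zeta(z')+1|^2}\ge\frac1{CL^3(1+|\xi|)^2}.$$
Put $X=(u/L^3)^{1/5}$. If $1+|\xi|\ge X^2$, use the decay in (11). Otherwise use the decay of $|z'|^u$. In either case (11) supplies the factor $e^{-Z}$, and we obtain
$$|\kappa_z(u)-z^u|\le CL^3e^{-Z-X/C}.$$

Let $\hat\psi(\omega)$ be the sum in (5), so that $|\hat\psi|\le e^2$. Fourier inversion gives $\psi(u)=\frac1{2\pi}\int_{-\pi}^\pi\hat\psi(\omega)z^u\,d\omega$. Set
$$2\kappa(u)=\operatorname{Re}\frac1{2\pi}\int_{|\omega|\le\Omega}\hat\psi(\omega)\kappa_z(u)\,d\omega.$$
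Then (4) holds, because $\mathbb D_r$ is invariant under conjugation and $\tau\le L^2$.

By (5), the omitted frequencies contribute at most $e^{-Z-u/L}$. Thus $|2\kappa(u)-\psi(u)|\le CL^3e^{-Z-X/C}$. For $u\le L^4$, (1) gives $Z\ge\log(CL^3)+(L+u)^{\delta_h/10}$. For $u>L^4$, we have $Z\ge\log(CL^3)$ and $X/C\ge u^{1/20}/C\ge(L+u)^{\delta_h/10}$. This proves (3).

## Selection and sampling at the stopping stage

Implied constants may now depend on $\delta_0$. Stop at the first $J$ with
$$B_J/W_J\le\frac1{2(1+C_0^2)n}.$$
By (1), $\log W_J=O(\log n)$.

For $\delta_j=\varepsilon/10$ we have $(2-6\delta_0)^J=O(\log n)$. Also $\log3/\log(2-0.6\varepsilon)\le\gamma+\varepsilon$, by convexity and a check at $\varepsilon=0$ and $\varepsilon=1/2$. Hence
$$3^J=O((\log n)^{\gamma+\varepsilon}),\qquad B_J=B_0(100A/\varepsilon^2)^J=O((\log n)^{C\log(1/\varepsilon)}).\tag{13}$$

For $\delta_j=1/(20(j+1)^2)$, the product $\prod_j(1-3\delta_j)$ is positive, so $2^J=O(\log n)$. Hence
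$$3^J=O((\log n)^\gamma),\qquad B_J=B_0(400A)^J(J!)^4=O((\log n)^{C\log\log\log n}).\tag{14}$$

**Sharing the retention disk.** Let the final probe have $K\le3^{J+1}$ slots, and consider the gap between two consecutive slots. By separation, all stage-$h$ sub-probes that span this gap have the same parent when $h<J$. There are therefore at most three of them. So the gap is covered by at most six links of each level.

Represent each level-$h$ link by (4) with $r_h=p/(24\cdot2^h)$. Since $\log W_h\le2^h\log W_0$, the logarithm of the total variation of the product measure is at most
$$\sum_{h\le J}2\cdot3^{J-h}\,C(\log W_h+\tau_h/r_h)=O(3^J/p).$$

Let $s$ be the last pivot and put $z_0=e^{-s}$. The stopping rule and $p\ge1/n$ give $|z_0|^d\ge e^{-1}$. They also give $\operatorname{Re}\zeta(z_0)\ge\operatorname{Re}s/|s|^2\ge2/p$, so $z_0\in\mathbb D_{p/2}$.

By the pivot bound, some choice of the link variables satisfies
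$$\Big|\sum_{t_1<\dots<t_K}\Big(\prod_lx_{t_l}-\prod_ly_{t_l}\Big)z_0^{t_K}\prod_{l=1}^{K-1}z_l^{t_{l+1}-t_l}\Big|\ge\exp\big(-4B_J-O(3^J/p)\big).\tag{15}$$
Here $z_l$ is the product of the variables of the links covering gap $l$.

Expanding $(1-r+r\lambda)(1-r'+r'\lambda')$ shows that $\mathbb D_r\mathbb D_{r'}\subset\mathbb D_{r+r'}$ when $r+r'\le1$. Since $6\sum_hr_h\le p/2$, the numbers $z_0$ and $z_0z_l$ all lie in $\mathbb D_p$. Write
$$z_0=1-p+p\lambda_0,\qquad z_0z_l=1-p+p\lambda_l\quad(1\le l<K),$$
with every $|\lambda_l|\le1$.

**The trace statistic.** For a trace $Y$, with the convention $0^0=1$, set
$$\mathcal T(Y)=\sum_{0\le u_1<\dots<u_K<|Y|}\lambda_0^{u_1}\prod_{l=1}^{K-1}\lambda_l^{u_{l+1}-u_l-1}\prod_{l=1}^KY_{u_l}.$$
Then $|\mathcal T|\le n^K$. Given that the source positions $t_1,\dots,t_K$ survive, the numbers of survivors before and between them are independent binomials. Therefore
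$$\mathbb E_x\mathcal T=p^K\sum_{t_1<\dots<t_K}z_0^{t_1}\prod_{l=1}^{K-1}(z_0z_l)^{t_{l+1}-t_l-1}\prod_{l=1}^Kx_{t_l}.$$
Multiplying $\mathbb E_x\mathcal T-\mathbb E_y\mathcal T$ by $\prod_l(z_0z_l)$, which has modulus at most $1$, gives $p^K$ times the sum in (15). So the two trace laws have total variation distance at least $e^{-\Lambda}$, where
$$\Lambda=O\big(3^J/p+B_J+3^J\log n\big)$$
uniformly over distinct $x,y$.

For each pair of candidates, choose an event attaining the total variation distance. Compare its empirical frequency with the midpoint of its two probabilities. By Hoeffding's inequality, $O(ne^{2\Lambda})$ traces make each comparison involving the true string correct except with probability $2^{-n}/3$. With probability at least $2/3$, the true string is then the unique candidate that wins all its comparisons.

The term $3^J\log n$ is $O((\log n)^4)$, and it is absorbed by enlarging $C$. So (13) and (14) give the two binary bounds of Theorem 1.

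## Extension to general symbols

We use the reduction of [2]. After $\lceil p^{-1}\log(12n)\rceil$ preliminary traces, every symbol of the source has been seen, except with probability at most $1/12$. This leaves at most $n^n$ candidates.

To compare two of them, map one of the two symbols at their first mismatch to $1$ and every other symbol to $0$. The images are distinct binary strings, and the map commutes with deletion. So the lower bound $e^{-\Lambda}$ on total variation applies to every pair.

Using $O(n\log n\,e^{2\Lambda})$ fresh traces makes the comparisons succeed except with probability $1/4$. The extra factor $\log n$ is absorbed in the stated bounds. The full-length-trace argument for bounded $n$ or $p<1/n$ does not depend on the alphabet. This finishes the proof of Theorem 1.
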